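\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hh}{\mathsf{h}}

\begin{document}

\title{Client-Driven Over-the-Air Aggregation in Rayleigh Fading under Average Power: Secure Capacity Within a Constant Gap and an Iterated-Logarithm Error Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In client-driven over-the-air federated learning, each client adapts causally to its own channel, and the server receives no channel state information (CSI). We study what this restriction costs, over all codes, for $K$ clients and a single-antenna server in i.i.d.\ Rayleigh block fading under an average power constraint $P$. First, we construct a code that computes sums modulo a large integer at $\frac12\log_2(1+P)-21$ bits per real channel use for every $K$. This is within $21.5$ bits of the capacity with full CSI and feedback. The code uses public randomness but no secret keys, and an honest-but-curious server learns only the sum, up to exponentially small leakage. Second, we consider bounded real updates sent with $b$ real channel uses per coordinate. For a fixed integer $b$, power and coherence length, the least mean squared error per coordinate of their average is $\Theta(K^{-2}\ln^{(b)}K)$, where $\ln^{(b)}$ is the $b$-fold logarithm. Consequently, $(1+o(1))\log^*K$ uses per coordinate are necessary and sufficient to match, within a factor of three, the error of a trusted curator's Gaussian mechanism at the same R\'enyi differential privacy. This holds for fixed dimension and privacy parameters that meet two explicit conditions.
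\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model by repeatedly adding up updates computed by many clients. A wireless channel adds simultaneous signals, so it can perform this step itself \cite{nazer}. Over-the-air FL (OTA-FL) builds on this fact to keep the uplink cost from growing in proportion to the number of clients \cite{zhu,amiri}. Superposition and noise also help to conceal individual updates, which has led to schemes with differential privacy (DP) guarantees \cite{seif,liu}.

Fading is the obstacle. The signals must arrive with equal gains, and among many clients some are always in a deep fade. A server that collects channel state information (CSI) can coordinate the clients, but collecting it has a cost per client. Kim, Seo and Choi \cite{kim} therefore proposed \emph{client-driven power balancing} (CDPB), in which the server knows only the channel distribution. Clients with good channels invert them, and clients with poor channels stay idle or send noise. Their work bounds the convergence error and the R\'enyi DP (RDP) of these two strategies. It raises a basic question: \emph{if clients may use any strategy, how much is lost by giving up CSI feedback?}

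Earlier studies do not answer this question. For exact computation of sums in Rayleigh fading, Jeon, Wang and Gastpar \cite{jwg} approximate the capacity for a fixed number of clients $K$. They assume global CSI, and their rate tends to zero as $K$ grows. Jeon and Jung \cite{jj} obtain a rate that does not vanish by using global CSI to schedule subsets of clients; see also \cite{wu}. Splitting the clients into two or more subsets, however, gives up at least half of the rate at high signal-to-noise ratio (SNR). Neither scheme stays within a constant of the cut-set bound uniformly in $K$ and the SNR. For analog aggregation, \cite{cao,wliu} optimize linear transceivers with central channel knowledge, and \cite{dahl} studies precoders that use local knowledge only. These works do not bound the performance of codes that span many fading blocks. Finally, keyless secure computation of sums has been studied on Gaussian channels without fading \cite{he,vatedka,hayashi}.

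We answer the question for the Rayleigh model and the average power constraint stated in \cite{kim}, allowing one aggregation to span several fading blocks. We introduce two strategies for a client with a poor channel. Under \texttt{repay}, it records what it failed to deliver and later settles this debt with a single integer. Under \texttt{defer}, it tries again with a much lower channel threshold.

\textbf{Contributions.} \quad All results assume i.i.d.\ Rayleigh block fading, one receive antenna and average power $P$.
\begin{itemize}
\item We determine the capacity for secure computation of modular sums to within $21.5$ bits per real channel use, uniformly in $K$, $P$ and the coherence length. The modulus grows with the block length. Thus global CSI, feedback and dropping the security requirement are together worth at most a constant.
\item For a fixed integer number $b$ of real channel uses per coordinate, fixed power and fixed coherence length, we prove that the optimal error per coordinate of the average of bounded updates is $\Theta(K^{-2}\ln^{(b)}K)$. The lower bound covers all client-driven codes, including nonlinear codes of arbitrary length. With global CSI, $b=3$ and sufficiently large dimension, the error is $O(K^{-2})$.
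\item We deduce that private aggregation within a factor of three of the central Gaussian mechanism takes $(1+o(1))\log^*K$ channel uses per coordinate, for fixed parameters satisfying the conditions of Corollary~\ref{cor}.
\end{itemize}
These results concern scaling. The constants are large, and both strategies use very high power on rare occasions.

\textbf{Organization.} \quad Section~\ref{sec:pre} gives the model. Section~\ref{sec:two} presents the two strategies, and Section~\ref{sec:lim} proves their optimality. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
We write $\log$ for the base-two logarithm. The function $\ln^{(b)}$ is the $b$-fold iterate of $x\mapsto\ln\max\{x,1\}$, and $\log^*K$ is the least $b$ with $\ln^{(b)}K\le1$.

\subsection{Client-Driven Over-the-Air Aggregation}
A fading block has $T$ complex symbols, or $D=2T$ real channel uses. Each client knows and removes its channel phase. In block $t$ the server receives
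\begin{equation}
y_t=\sum_{k=1}^K\sqrt{h_{k,t}}\,x_{k,t}+z_t\in\mathbb R^D .
\end{equation}
The gains $h_{k,t}$ are exponential with mean one, $z_t\sim\mathcal N(0,I_D)$, and all of these variables are independent.

\begin{definition}
A code over $n$ blocks is \emph{client-driven} if $x_{k,t}$ depends only on client $k$'s input, its private randomness, its gains $h_{k,1},\dots,h_{k,t}$ and public randomness. The server's output depends only on $y_1,\dots,y_n$ and the public randomness. For every input, the code must satisfy
\begin{equation}\label{eq:power}
\E\|x_{k,t}\|^2\le DP\qquad\text{for all }k,t.
\end{equation}
\end{definition}
The expectation in \eqref{eq:power} includes the fading. Since $\E[1/h]=\infty$, a client cannot always invert its channel. For a threshold $\delta\le1$ we have
\begin{equation}\label{eq:inv}
\Pr(h<\delta)\le\delta,\qquad \E\big[\one\{h\ge\delta\}/h\big]\le1+\ln(1/\delta).
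\end{equation}

\subsection{Exact and Secure Aggregation}
In exact aggregation the inputs $w_k$ lie in a finite abelian group $G$, and the server must output $\sum_kw_k$. The \emph{rate} is $(\log|G|)/(nD)$. The \emph{error} is the largest failure probability over all inputs.

The server is honest but curious and may collude with any set of clients. Its \emph{view} contains the received signals, the public randomness, and the inputs and private randomness of the colluders. We also include all gains and the receiver noise in this view. The \emph{leakage} is the largest total variation distance between the views for two input tuples that have the same sum and agree on the colluders.

Let $C_{\rm sec}$ be the supremum of rates attained by client-driven codes with vanishing error and leakage, where $G$ may depend on $n$. Let $C_{\rm full}$ be the supremum when leakage is ignored, every party knows all gains in advance, and the server has unlimited feedback to the clients.

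\subsection{Approximate Aggregation and R\'enyi Differential Privacy}
In approximate aggregation the inputs are updates $g_k\in[-1,1]^d$, where $D$ divides $d$. A code has \emph{$b$ uses per coordinate} if $nD\le bd$. If $\hat g$ is its output, its \emph{distortion} is
\begin{equation}
\Delta=\sup_{g_1,\dots,g_K}\frac1d\,\E\Big\|\hat g-\sum_kg_k\Big\|^2 .
\end{equation}
The error per coordinate of the average update is then $\Delta/K^2$.

\begin{definition}[RDP \cite{mironov}]
For $\alpha>1$, a code is $(\alpha,\epsilon)$-RDP if changing one client's update changes the joint law of the received signals and the public randomness by R\'enyi divergence of order $\alpha$ at most $\epsilon$.
\end{definition}

The divergence between $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(\mu',\sigma^2I)$ is $\alpha\|\mu-\mu'\|^2/(2\sigma^2)$ \cite{mironov}. Hence a trusted curator using the Gaussian mechanism attains $(\alpha,\epsilon)$-RDP with distortion
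\begin{equation}
\sigma_G^2=2\alpha d/\epsilon .
\end{equation}

\section{Two Strategies for Clients with Poor Channels}\label{sec:two}
Both strategies spend large power on rare events, as in the feedback codes of Gallager and Nakibo\u{g}lu \cite{gallager}. Keeping undelivered values for later is also the idea behind error accumulation in OTA-FL \cite{amiri}.

\subsection{Exact and Secure Aggregation with \texttt{repay}}
A \emph{slot} is one real channel use, and successive slots lie in successive blocks. In slot $t$ a client chooses an integer $S_t$ and sends $S_t/\sqrt{h_t}$. The server will read only one integer combination $\varphi(S)=\sum_ta_tS_t$ of the slots. A client that intended to send the word $v$ may therefore send any $S$ with $\varphi(S)=\varphi(v)$.

The difficulty is to keep $\varphi$ injective on a large set of words while making repayment cheap. We do so recursively. High-order digits use a relatively high threshold, and their debts are settled soon. Low-order digits are cheap to invert, so they use far lower thresholds and their debts can wait.

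Assume $\sqrt P\ge2^{13}$, and let $J\ge1$ be the largest integer with $2^{(J+4)^2-12}\le\sqrt P$. Put $B_j=2^{(j+4)^2-12}$ for $j<J$, and $B_J=\sqrt P$. For $j\ge0$ put
\begin{equation}
L_j=2^{j+1}-1,\qquad M_j=2^{72\cdot4^j},\qquad \delta_j=e^{-440\cdot4^j}.
\end{equation}
The level-$j$ code has $L_j$ slots. Slot $t$ has an alphabet size $A_t$, a weight $a_t$ and an amplitude bound $\beta_t$. The set of words is $\V=\prod_t\{0,\dots,A_t-1\}$. The level-$0$ code has one slot, with $A=a=\beta=1$ and $S=0$. Level $j+1$ is built from level $j$ in three steps.
\begin{enumerate}
\item \emph{Concatenate.} Run two copies of the level-$j$ code in succession, and multiply the weights of the second by $M_j$.
\item \emph{Refine} (only if $j<J$). For each of these $2L_j$ slots choose an odd prime $Q_t$, distinct from all primes chosen so far, such that
\begin{equation}\label{eq:prime}
B_{j+1}/2<Q_t(\beta_t+21\cdot2^j)\le B_{j+1}.
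\end{equation}
With $\Pi=\prod_tQ_t$, replace $(A_t,a_t,\beta_t)$ by $\big(A_tQ_t,\ a_t\Pi/Q_t,\ Q_t(\beta_t+21\cdot2^j)\big)$. To send $v$, write $v_t=Q_t\bar v_t+r_t$ with $0\le r_t<Q_t$. Let $\bar S$ be the output of the concatenated code on $\bar v$, and set
\begin{equation}
S_t=Q_t\bar S_t+r_t\one\{h_t\ge\delta_j\}.
\end{equation}
\item \emph{Repay.} Append a slot with $A=a=\beta=1$. If its gain is at least $\delta_{j+1}$, send the debt $\varphi(v)-\varphi(S)$ of the preceding $2L_j$ slots. Otherwise send $0$.
\end{enumerate}
This rule is causal and does not depend on $K$.

\begin{lemma}\label{lem:inner}
The primes in \eqref{eq:prime} exist. For $j\ge J$ and $L=L_j$, the level-$j$ code has the following properties.
\begin{itemize}
\item[(a)] $\varphi$ is injective on $\V$, and $\log|\V|\ge L(\frac12\log P-16)$.
\item[(b)] $\E[S_t^2/h_t]\le P$ for every word and every slot.
\item[(c)] There are positive integers $N_t$, depending only on the gains, with $0\le S_t<A_tN_t$ for every word. With probability at least $1-2^{1-L/8}$ the gains are \emph{good}, meaning that $\prod_tN_t\le2^{L/4}$ and $\varphi(S)=\varphi(v)$ for every word $v$.
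\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

An outer code now removes the receiver noise and hides the individual inputs. Let $w_k\in\mathbb Z_q$ and $\eta=10^{-L}/q$. The public randomness consists of independent uniform points $\omega,c_1,\dots,c_K$ of $\mathbb R/\mathbb Z$. Client $k$ privately picks a uniformly random word $v_k$ satisfying
\begin{equation}\label{eq:enc}
\omega\varphi(v_k)+c_k\in w_k/q+[0,\eta)\pmod1,
\end{equation}
or $v_k=0$ if there is none. It sends this word by the rule above. The server rounds its $L$ samples to $\hat y\in\mathbb Z^L$. It outputs any $w\in\mathbb Z_q$ for which some $e\in\mathcal E=\{e\in\mathbb Z^L:\|e\|\le1.6\sqrt L\}$ satisfies
\begin{equation}\label{eq:dec}
\omega\varphi(\hat y-e)+\sum_kc_k\in w/q+[0,K\eta)\pmod1 .
\end{equation}
We run $D$ independently randomized copies of this scheme, one in each real dimension of the blocks.

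\begin{theorem}\label{thm:repay}
Suppose $R=\frac12\log(1+P)-21>0$. Let $L=L_j$ with $j\ge J$, and let $q\le2^{LR}$ be a positive integer. For all $K$ and $T$, \texttt{repay} is a client-driven code for $G=\mathbb Z_q^D$ over $L$ blocks. Its error and leakage are at most $c_1KD\,2^{-c_2L}$, where $c_1,c_2>0$ are absolute constants.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

At fixed $P$ and $T$, a number of blocks logarithmic in $K$ therefore suffices. Updates quantized to $Q$ levels can be packed into $\mathbb Z_q$ in base $KQ$. This gives their exact integer sum at asymptotically $\log(KQ)/R$ uses per coordinate, with no client dropped.

If the leakage is $\lambda$, the view of a server acting alone is within $\lambda$ of a simulation based on the sum. Suppose the clients add noise that makes the modular sum $(\epsilon,\delta)$-DP, as in \cite{kairouz}. The whole view is then $(\epsilon,\delta+(1+e^\epsilon)\lambda)$-DP, without relying on receiver noise.

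\subsection{Private Approximate Aggregation with \texttt{defer}}
Split the coordinates into groups of $D$, and give each group $b$ blocks. For a parameter $\sigma^2>0$, define
\begin{equation}
\kappa_1=P\sigma^2/3,\qquad \kappa_{j+1}=e^{\kappa_j},\qquad \sigma_j^2=2^{1-j}\sigma^2 .
\end{equation}
Let $g$ be a client's $D$ coordinates in a group. The client sends $g/(\sigma_j\sqrt{h_j})$ in the first block $j\le b$ of the group with $h_j\ge e^{-2\kappa_j}$, and is silent in the others. The server outputs $\sum_{j\le b}\sigma_jy_j$. For $b=1$ this is truncated channel inversion \cite{zhu}.

\begin{theorem}\label{thm:defer}
Suppose $P\sigma^2/3\ge\max\{5,\ln^{(b)}K\}$. Then \texttt{defer} is a client-driven code with $\Delta\le2\sigma^2+2/K$. If also $2\alpha(\alpha-1)D\le\sigma^2$, it is $(\alpha,\,2.002\,\alpha d/\sigma^2)$-RDP, even when all gains are revealed to the server.
\end{theorem}
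\begin{IEEEproof}
See Appendix~\ref{app:defer}.
\end{IEEEproof}

Here privacy comes from the receiver noise, as in \cite{liu}. Later blocks protect a client less, but they are used so rarely that they barely affect the RDP.

\section{Limits of Client-Driven Power Balancing}\label{sec:lim}
\subsection{Capacity}
\begin{theorem}\label{thm:cap}
For all $K\ge1$, $T\ge1$ and $P>0$,
\begin{equation}
\tfrac12\log(1+P)-21\ \le\ C_{\rm sec}\ \le\ C_{\rm full}\ \le\ \tfrac12\log(1+P)+\tfrac12 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first inequality follows from Theorem~\ref{thm:repay} with $q=\lfloor2^{LR}\rfloor$, and the second holds by definition. The third is the usual cut-set bound. Give the server the inputs and randomness of clients $2,\dots,K$. It can then subtract their signals, and it must decode a uniform $w_1$. Let $Dp_t$ be the conditional mean of $\|x_{1,t}\|^2$ given all gains. If the error is $\varepsilon$, Fano's inequality and the Gaussian entropy bound give
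\[
(1-\varepsilon)\log|G|-1\le\frac D2\sum_t\E\log(1+h_{1,t}p_t).
\]
Now use $1+hp\le(1+h)(1+p)$ and Jensen's inequality.
\end{IEEEproof}

\subsection{Distortion}
Exact aggregation spends about $\log K$ extra bits on each coordinate. When the number of uses per coordinate is fixed, the absence of CSI feedback has a cost that grows with $K$. Let $\Delta^*(b)$ be the infimum of the distortion over all client-driven codes with $b$ uses per coordinate.

\begin{theorem}\label{thm:iter}
There is a constant $c$, depending only on $T$, with the following property. For every $P>0$, every $d$ divisible by $D$, and all integers $b\ge1$ and $K$ with $\ln^{(b)}K\ge5$,
\begin{equation}
e^{-c(1+P)b}\,\ln^{(b)}K\ \le\ \Delta^*(b)\ \le\ \frac6P\ln^{(b)}K+\frac2K .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:defer} with $\sigma^2=(3/P)\ln^{(b)}K$. The lower bound is proved in Appendix~\ref{app:conv}.
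\end{IEEEproof}

Each additional use per coordinate thus applies exactly one more logarithm to the distortion. The idea of the lower bound is as follows. A code for $K$ clients also works for every subset of $m$ clients, and such a subset must convey about $\frac12\log m$ bits per coordinate. If a signal dimension is useful to $m$ clients, the power constraint forces them to miss it occasionally. Among far more than $e^m$ clients, those misses turn it into noise. Hence the scales $K,\ln K,\ln\ln K,\dots$ each need dimensions of their own.

\begin{remark}
CSI feedback removes this cost when $d$ is large, by the scheduling idea of \cite{jj}. Suppose everyone learns the set $F_t=\{k:h_{k,t}\ge\ln2\}$, which is uniform over all subsets. Divide the coordinate groups evenly among the pairs $\{F,F^c\}$. The clients in $F$ send the $r$-th group of their pair in the $r$-th block with $F_t=F$, at received amplitude $\sqrt{P\ln2}$. With $b=3$, every subset occurs often enough with probability tending to one as $d\to\infty$. So for each $K$, large $d$ gives $\Delta\le3/P$. The lower bound in Theorem~\ref{thm:iter} holds for all $d$.
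\end{remark}

\begin{corollary}\label{cor}
Fix $T,P,d,\alpha,\epsilon$ with $P\sigma_G^2\ge15$ and $(\alpha-1)\epsilon\le d/D$. Let $b_K$ be the least integer number of uses per coordinate at which some client-driven code is $(\alpha,\epsilon)$-RDP and has $\Delta\le3\sigma_G^2$. Then $b_K=(1+o(1))\log^*K$ as $K\to\infty$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:defer} with $\sigma^2=1.001\sigma_G^2$ gives $b_K\le\log^*K$ for large $K$. Conversely, Theorem~\ref{thm:iter} gives $\ln^{(b_K)}K\le5+3\sigma_G^2e^{c(1+P)b_K}$. Hence $\log^*K\le b_K+\log^*b_K+O(1)$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
In i.i.d.\ Rayleigh fading under average power, client-driven aggregation loses at most a constant number of bits of modular-sum capacity, even when it must be secure. At fixed bandwidth, power and coherence length, its distortion grows as an iterated logarithm of $K$, and no code avoids this growth.

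The results have limits. The constant $21$ is not optimized, and it exceeds the loss of roughly $\frac12\log\ln K$ bits suffered by plain truncated inversion at any realistic $K$. The outer code is not computationally efficient. Nothing is claimed under a peak power constraint or for correlated fading, and the constant in Theorem~\ref{thm:iter} depends on the coherence length.

\appendices
\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
Call the passage from level $j$ to level $j+1$ step $j$. The slot appended in step $j$ is \emph{born} at level $j+1$, and the initial slot is born at level $0$. Since $576\ln2<400$,
\begin{equation}\label{eq:dM}
\delta_jM_{j+1}^2\le e^{-40\cdot4^j}.
\end{equation}

\emph{Primes.} In step $j<J$ we have $\beta_t+21\cdot2^j\le2B_j$. For $j=0$ this reads $22\le32$, and for $j\ge1$ each summand is at most $B_j$. So \eqref{eq:prime} asks for a prime in an interval $(x,2x]$ with
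\begin{equation}\label{eq:x}
x\ge B_{j+1}/(4B_j)\ge2^{2j+7}.
\end{equation}
For $x\ge20.5$, such an interval contains more than $3x/(5\ln x)$ primes \cite[Corollary~3]{rosser}. For $x$ as in \eqref{eq:x}, this is at least $\sqrt x>2^{j+3}$. Steps $0,\dots,j$ need only $\sum_{i\le j}2L_i<2^{j+3}$ primes in total.

\emph{Invariants.} We show by induction that the level-$j$ code satisfies:
\begin{itemize}
\item[(I1)] $\sum_ta_tA_t\le M_j$, and $\varphi$ is injective on $\V$.
\item[(I2)] $S_t\ge0$ and $\varphi(S)\le\varphi(v)$, with equality if the last gain is at least $\delta_j$.
\item[(I3)] $\E[S_t^2/h_t]\le\beta_t^2$ for every word.
\end{itemize}
These are clear at level $0$.

For (I1), the level-$j$ map takes values in $[0,M_j)$. Concatenation therefore preserves injectivity, and it gives $\sum_ta_tA_t\le2M_j^2$. The weights are products of powers of $2$ and of earlier primes. Hence, after refinement, $Q_t$ divides every weight except the $t$-th. So $\varphi(v)$ modulo $Q_t$ determines $r_t$, and then $\varphi(v)$ determines $\bar v$. Refinement multiplies $\sum_ta_tA_t$ by $\Pi$, and repayment adds $1$. By the choice of $J$, we have $\log Q_t\le(j+6)^2\le36\cdot2^j$. The logarithm of the new sum is thus at most
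\[
2+144\cdot4^j+(2^{j+2}-2)\,36\cdot2^j\le288\cdot4^j=\log M_{j+1}.
\]

For (I2), concatenation and refinement preserve $0\le\varphi(S)\le\varphi(v)$. Equality holds if all $2L_j$ gains are at least $\delta_j$. The debt therefore lies in $[0,M_{j+1})$ and is nonzero with probability at most $2^{j+2}\delta_j$. The appended slot has weight one, so (I2) follows.

For (I3), Minkowski's inequality and \eqref{eq:inv} give $(\E[S_t^2/h_t])^{1/2}\le Q_t(\beta_t+21\cdot2^j)$ in a refined slot. The gain of the appended slot is independent of the debt. By \eqref{eq:inv} and \eqref{eq:dM}, its energy is at most
\[
2^{j+2}\delta_jM_{j+1}^2\cdot441\cdot4^{j+1}\le7056\cdot8^je^{-40\cdot4^j}\le1 .
\]
All the $\beta_t$ are at most $\sqrt P$, which proves (b).

\emph{Size.} Consider a slot born at level $i<J$. Its first refinement makes $\beta_t/A_t=1+21\cdot2^i$. Each later refinement, in step $l$, increases this ratio by $21\cdot2^l/A_t$. This increase is at most $2^{-l}$, because $A_t>2^{2l+5}$ by \eqref{eq:x}. The final ratio is therefore at most $23\cdot2^i$. The final $\beta_t$ exceeds $\sqrt P/2$, so $A_t\ge\sqrt P/(46\cdot2^i)$.

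The level-$j$ code has $2^{j-i}$ slots born at level $i$. Since $\log\sqrt P<(J+5)^2-12$,
\[
\frac{\log|\V|}{2^{j+1}}\ge\log\sqrt P-2^{-J}\big((J+5)^2-12\big)-\sum_{i<J}2^{-i-1}(i+\log46).
\]
The subtracted terms total at most $12+2.8$ if $J=1$, and at most $9.25+6.6$ if $J\ge2$. As $L\le2^{j+1}$ and $|\V|\ge1$, this proves (a).

\emph{Range.} Set $N_t=M_i$ if slot $t$ is born at a level $i\ge1$ and one of the $2L_{i-1}$ slots just before it has gain below $\delta_{i-1}$. Otherwise set $N_t=1$. Then $S_t<A_tN_t$ holds at birth, and refinement preserves it. For fixed $i$ these windows of slots are disjoint. Therefore
\[
\prod_tN_t\le\prod_tF(h_t),\qquad F(h)=\prod_{i\ge1:\,h<\delta_{i-1}}M_i .
\]
Since $M_1\cdots M_i\le M_i^2$, \eqref{eq:dM} gives $\E F(h)\le1+\sum_{i\ge0}e^{-40\cdot4^i}\le2^{1/8}$. By independence and Markov's inequality, $\prod_tN_t>2^{L/4}$ has probability at most $2^{-L/8}$. The last gain is below $\delta_j$ with probability at most $\delta_j\le2^{-L/8}$. Together with (I2), this proves (c).

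\section{Proof of Theorem~\ref{thm:repay}}\label{app:outer}
The power constraint follows from Lemma~\ref{lem:inner}(b), because $v_k$ is independent of the gains. Given the gains, the $D$ copies are independent, so it suffices to treat one copy. We may assume $K\le10^L$, since otherwise the bound is trivial for suitable constants.

Using hashing to remove the information that an integer sum leaks is an idea from \cite{he}; see also \cite{hayashi}. We need the following form of the leftover hash lemma \cite{hill}.

\begin{lemma}\label{lem:hash}
Let $p\ge0$ be a finitely supported function on $\mathbb Z$ with total mass $|p|$. Let $I\subset\mathbb R/\mathbb Z$ be an arc of length $\ell$. For independent uniform $x,\omega\in\mathbb R/\mathbb Z$,
\[
\E\Big|\frac1\ell\sum_\theta p(\theta)\one\{x+\omega\theta\in I\}-|p|\Big|\le\Big(\frac1\ell\sum_\theta p(\theta)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
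The points $x+\omega\theta$ are uniform and pairwise independent. The normalized sum therefore has mean $|p|$ and variance at most $\sum_\theta p(\theta)^2/\ell$.
\end{IEEEproof}

Put $\zeta=\big(2^{3L/2}/(\eta|\V|)\big)^{1/2}$. We have $\frac32+\log10<4.83$ and $\frac12\log(1+1/P)<0.01$. So Lemma~\ref{lem:inner}(a) gives $\zeta\le2^{-0.08L}$.

\emph{An ideal experiment.} As in \cite{yassaee}, we reverse the order of sampling. Draw $\omega$, $v_k\in\V$ and $u_k\in[0,\eta)$ uniformly and independently, and set
\begin{equation}\label{eq:ideal}
c_k=w_k/q+u_k-\omega\varphi(v_k).
\end{equation}
Given $(\omega,c_k)$, the word $v_k$ is uniform among the solutions of \eqref{eq:enc}. So only the law of the $c_k$ differs from the real scheme. They are independent given $\omega$, and $\varphi$ is injective on $\V$. By Lemma~\ref{lem:hash}, the two experiments are within $K(\eta|\V|)^{-1/2}\le K\zeta$ in total variation. We work in the ideal one from now on.

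\emph{Error.} Let $e^*$ be the rounded noise vector. We have $e^*\in\mathcal E$ whenever $\|z\|\le1.1\sqrt L$, and this fails with probability at most $e^{-L/200}$. The unit cubes centered at the points of $\mathcal E$ lie in a ball of radius $2.1\sqrt L$. Hence $|\mathcal E|\le(2.1\sqrt{2\pi\mathrm e})^L\le9^L$.

Suppose $e^*\in\mathcal E$ and all clients have good gains. The left side of \eqref{eq:dec} then equals
\[
\frac1q\sum_kw_k+\sum_ku_k+\omega\varphi(e^*-e).
\]
If $\varphi(e^*-e)=0$, the correct sum satisfies \eqref{eq:dec} and no other $w$ does, since $K\eta\le1/q$. Any other $e$ can satisfy \eqref{eq:dec} only if $\omega\varphi(e^*-e)$ is within $K\eta$ of a multiple of $1/q$. As $\omega$ is independent of $e^*$, this has probability at most $2K\eta q$. The error of the real scheme is therefore at most
\[
K\zeta+e^{-L/200}+K2^{1-L/8}+2K(0.9)^L .
\]

\emph{Leakage.} Fix two non-colluding clients, say $1$ and $2$, and fix good gains for both. Let $s\in\mathbb Z^L$ be the sum of their two integer signals. By Lemma~\ref{lem:inner}(c), $s$ takes at most $2^L2^{L/2}|\V|$ values, and $\varphi(s)=\varphi(v_1)+\varphi(v_2)$.

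Let $p_s(\theta)$ be the probability that this sum is $s$ and $\varphi(v_1)=\theta$. The pair $(s,\theta)$ determines both words, so $p_s(\theta)\le|\V|^{-2}$. Given $u_1+u_2$, the variable $u_1$ is uniform on an interval of some length $\ell$. The ratio $\ell/\eta$ has density $2x$ on $[0,1]$, so $\E\ell^{-1/2}=\frac43\eta^{-1/2}$.

Now replace $c_1$ by an independent uniform point in the tuple $(\omega,s,u_1+u_2,c_1)$. By Lemma~\ref{lem:hash} and the Cauchy--Schwarz inequality, this changes the law of the tuple by at most
\[
\frac12\,\E\sum_s\Big(\frac{|p_s|}{\ell|\V|^2}\Big)^{1/2}\le\frac12\,\E\Big(\frac{2^{3L/2}}{\ell|\V|}\Big)^{1/2}\le\zeta
\]
in total variation. By \eqref{eq:ideal},
\[
c_2=(w_1+w_2)/q+u_1+u_2-\omega\varphi(s)-c_1 .
\]
So the law of $(\omega,s,c_1,c_2)$ is within $\zeta$ of a law that depends on $w_1,w_2$ only through their sum.

Apart from their gains, the two clients enter the view only through $(s,c_1,c_2)$. Given $\omega$, the other clients and the noise are independent of them. Changing $(w_1,w_2)$ while keeping their sum therefore moves the view by at most $2\zeta+2^{2-L/8}$, where the last term accounts for gains that are not good. Any two input tuples in the definition of leakage are joined by fewer than $K$ such changes among non-colluding clients. The leakage of the real scheme is thus at most $4K\zeta+K2^{2-L/8}$.

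\section{Proof of Theorem~\ref{thm:defer}}\label{app:defer}
Since $e^x\ge2x$, we have $\kappa_j\ge5\cdot2^{j-1}$. The hypothesis also gives $\kappa_b\ge\ln K$.

\emph{Power.} By \eqref{eq:inv}, the power per real use in the first block is at most $(2\kappa_1+1)/\sigma^2\le P$. A client is still waiting at block $j\ge2$ with probability at most $e^{-2\kappa_{j-1}}=\kappa_j^{-2}$. Its power there is at most $3\cdot2^{j-1}/(\kappa_j\sigma^2)\le P$.

\emph{Distortion.} The noise in each output coordinate has variance $\sum_j\sigma_j^2\le2\sigma^2$. A client never transmits a given group with probability at most $e^{-2\kappa_b}\le K^{-2}$. The number of such clients is binomial, with second moment at most $2/K$, and is independent of the noise. This gives the bound on $\Delta$.

\emph{Privacy.} Change one client's update, and consider one group. Let $\tau$ be the block in which this client transmits, with $\tau=1$ if it never does. Given all gains, the two received laws are Gaussian with identity covariance. The squared distance between their means is at most $4D2^{\tau-1}/\sigma^2$.

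Put $s=2\alpha(\alpha-1)D/\sigma^2\le1$. The R\'enyi divergence $\epsilon_0$ between the joint laws of gains and signals satisfies
\[
e^{(\alpha-1)\epsilon_0}\le\E\exp(s2^{\tau-1})\le\big(\E\exp(2^{\tau-1})\big)^s .
\]
Moreover,
\[
\E\exp(2^{\tau-1})\le e+\sum_{j\ge2}\exp(2^{j-1}-2\kappa_{j-1})\le e+\sum_{j\ge2}\exp(-2^{j+1})\le e^{1.001}.
\]
So $\epsilon_0\le2.002\,\alpha D/\sigma^2$. The $d/D$ groups are independent, and their divergences add.

\section{Proof of the Lower Bound in Theorem~\ref{thm:iter}}\label{app:conv}
In this appendix, information is in nats and $\hh$ denotes differential entropy. Constants in $O(\cdot)$ depend only on $D$.

\subsection{Entropy Bounds for One Block}
Let $U_1,\dots,U_K$ be independent, and independent of the gains $h_1,\dots,h_K$. Let $S_k\in\mathbb R^D$ be a function of $(U_k,h_k)$, and put
\[
p=\frac1{KD}\sum_k\E\frac{\|S_k\|^2}{h_k}<\infty,\qquad Y_A=\sum_{k\in A}S_k+Z,
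\]
where $Z\sim\mathcal N(0,I_D)$ is independent of the rest. We write $\E_A$ for the average over all sets $A$ of $m$ clients.

Let $(U,h,S)$ be the variables of a uniformly random client, with its index included in $U$. Let $S'$ be its signal for the same $U$ and an independent gain $h'$. Denote the eigenvalues of $\E[SS^{\mathsf T}\one\{\|S\|\le m^2\}]$ by $v_1(m)\ge\dots\ge v_D(m)$. Each is nondecreasing in $m$. Splitting according to whether $h\le4\ln m$ gives
\begin{equation}\label{eq:vmax}
v_i(m)\le1+4Dp\ln m .
\end{equation}

\begin{lemma}\label{lem:total}
For $1\le m\le K$,
\[
\E_A\hh(Y_A)-\hh(Z)\le\frac12\sum_i\ln\big(1+2mv_i(m)\big)+O(1+p).
\]
\end{lemma}
\begin{IEEEproof}
Write $\sum_{k\in A}S_k=V_1+V_2$, where $V_1$ collects the terms of norm at most $m^2$. Write $Z=Z_1+Z_2$ with independent $Z_1,Z_2\sim\mathcal N(0,I_D/2)$. By data processing,
\[
\hh(Y_A)-\hh(Z)\le I(V_1;V_1+Z_1)+I(V_2;V_2+Z_2).
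\]
The first term is at most $\frac12\ln\det(I_D+2\operatorname{Cov}V_1)$. The clients are independent and $\ln\det$ is concave, so its average over $A$ is at most the stated sum.

For the second term, compare with the density proportional to $(1+\|y\|)^{-D-1}$. This bounds it by $O(1+\E\ln(1+\|V_2\|))$. For $x>m^2$ we have $\ln(1+x)\le\sqrt x\le x/m$, so $\ln(1+\|V_2\|)\le\sum_{k\in A}\|S_k\|/m$. The average of the right side is $\E\|S\|$, which is at most $\sqrt{Dp}$ by the Cauchy--Schwarz inequality.
\end{IEEEproof}

The next lemma is where $\E[1/h]=\infty$ enters. It shows that fading disturbs every direction that carries signal.

\begin{lemma}\label{lem:miss}
Let $\nu$ be a unit vector, $X=\langle\nu,S\rangle\one\{\|S\|\le\Lambda\}$ and $v=\E X^2>0$. Then
\[
\Pr\big(|\langle\nu,S-S'\rangle|\ge\sqrt v/4\big)\ge\frac v{2\Lambda^2}\,e^{-3-44Dp/v}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\gamma(U)=\E[\langle\nu,S\rangle^2/h\mid U]$, so that $\E\gamma(U)\le Dp$. Let $\mathcal B$ be the event that $X^2\ge v/4$ and $\gamma(U)\le4DpX^2/v$. The failure of either condition contributes at most $v/4$ to $\E X^2$. Hence $\Pr(\mathcal B)\ge v/(2\Lambda^2)$.

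Fix $(U,h)\in\mathcal B$. Let $\rho$ be the probability over $h'$ that $|\langle\nu,S'\rangle|\le|X|/2$. We have $\rho>0$, since otherwise $\gamma(U)$ would be infinite. Removing an event of probability $\rho$ lowers the mean of $\min\{1/h',1/\rho\}$ by at most one. Therefore
\[
\frac{16Dp}v\ge\frac{4\gamma(U)}{X^2}\ge\E\min\Big\{\frac1{h'},\frac1\rho\Big\}-1\ge\frac1e\ln\frac1\rho-1 .
\]
So $\rho\ge e^{-3-44Dp/v}$. On that event, $|\langle\nu,S-S'\rangle|\ge|X|/2\ge\sqrt v/4$.
\end{IEEEproof}

We turn this into an entropy bound by the Fourier method for concentration functions of Esseen \cite{esseen} and Hal\'asz \cite{halasz}.

\begin{lemma}\label{lem:noise}
Let $1\le m\le K$ and $m'\ge3$. Let $\mathcal I$ be any set of indices $i$ with $v_i(m')\ge1/m'$. Then
\[
\E_A\hh(Y_A\mid U_A)-\hh(Z)\ge\frac12\sum_{i\in\mathcal I}\Big(\ln m-6\ln m'-\frac{44Dp}{v_i(m')}\Big)-O(1).
\]
\end{lemma}
\begin{IEEEproof}
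Let $\chi_k$ be the characteristic function of $S_k$ given $U_k$, and let $\xi\sim\mathcal N(0,I_D/2)$. A density $f$ has entropy at least $-\ln\int f^2$. For the density of $Y_A$ given $U_A$, Plancherel's identity gives
\[
\int f^2=(4\pi)^{-D/2}\,\E_\xi\prod_{k\in A}|\chi_k(\xi)|^2 .
\]
Put $\psi(\xi)=\E[1-\cos\langle\xi,S-S'\rangle]$. The numbers $\E|\chi_k(\xi)|^2$ are nonnegative and have mean $1-\psi(\xi)$. By Maclaurin's inequality, their product over $A$ has average at most $e^{-m\psi(\xi)}$. Independence and Jensen's inequality now give
\begin{equation}\label{eq:four}
\E_A\hh(Y_A\mid U_A)-\hh(Z)\ge-\ln\E_\xi e^{-m\psi(\xi)}-O(1).
\end{equation}

Write $v_i=v_i(m')$, and consider the indices with $v_i>0$. Put $\pi_i=v_ie^{-3-44Dp/v_i}/(2m'^4)$. Any subspace of dimension $i-1$ is orthogonal to some unit vector in the span of the first $i$ eigenvectors. By Lemma~\ref{lem:miss} with $\Lambda=m'^2$, the vector $S-S'$ is at distance at least $\sqrt{v_i}/4$ from that subspace with probability at least $\pi_i$.

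Successively draw $W_i$ from the law of $S-S'$, conditioned to be this far from the span of $W_1,\dots,W_{i-1}$. Then $\pi_i\E[1-\cos\langle\xi,W_i\rangle]\le\psi(\xi)$ for every $\xi$. With $\mu_i=m\pi_i/D$, Jensen's inequality gives
\[
\E_\xi e^{-m\psi(\xi)}\le\E_W\E_\xi\prod_ie^{-\mu_i(1-\cos\langle\xi,W_i\rangle)}.
\]
In the Gram--Schmidt basis of the $W_i$, the product $\langle\xi,W_i\rangle$ is $a_i\xi_i$ plus a function of $\xi_1,\dots,\xi_{i-1}$, where $a_i\ge\sqrt{v_i}/4$. By unimodality, the density of $a_i\xi_i$ modulo $2\pi$ is at most $1/(2\pi)+1/(a_i\sqrt\pi)$. Also $\int_{-\pi}^\pi e^{-\mu(1-\cos x)}dx\le4/\sqrt\mu$, because $1-\cos x\ge2x^2/\pi^2$ on this interval.

Integrate the coordinates of $\xi$ from last to first. The $i$-th integration contributes a factor of at most
\[
\min\big\{1,\ (1+10/\sqrt{v_i})/\sqrt{\mu_i}\big\}.
\]
Use the second bound for $i\in\mathcal I$, where $1/v_i\le m'$, and the first otherwise. Substitution into \eqref{eq:four} proves the lemma.
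\end{IEEEproof}

\subsection{Combining the Scales}
Set $m_b=K$ and $m_j=\lfloor\ln m_{j+1}\rfloor$ for $j=b-1,\dots,0$. Since $\ln^{(b)}K\ge5$, downward induction gives $m_j\ge\ln^{(b-j)}K-2\ge3$. Define
\[
\varrho=\frac1{\ln m_0},\qquad \lambda_0=\frac\varrho2,\qquad \lambda_j=\frac1{\ln m_j}\quad(1\le j\le b).
\]
We have $\ln m_{j+1}\ge m_j\ge2\ln m_j$, $m_{j+1}\ge2m_j$ and $(\ln m_j)^2\le m_j$. These give
\begin{equation}\label{eq:sums}
\sum_{j\ge0}\lambda_j\le2\varrho,\qquad \sum_{j\ge1}\lambda_j\ln m_{j-1}\le2\varrho,\qquad \sum_{j>l}\lambda_j\le\frac2{m_l}.
\end{equation}
Also $\ln\ln m_j\le2\ln m_{j-1}$ for $j\ge1$. Let $I_j$ be the average of $I(U_A;Y_A)$ over the sets $A$ of size $m_j$.

\begin{lemma}\label{lem:scales}
$\displaystyle\sum_{j=0}^b\lambda_jI_j\le\frac D2+O\big((1+p)\varrho\big)$.
\end{lemma}
\begin{IEEEproof}
Put $H=176D(1+p)$. For each index $i$, let $l_i$ be the first $j$ with $m_jv_i(m_j)>H$, or $\infty$ if there is none. At scale $m_j$ apply Lemma~\ref{lem:total}. For $j\ge1$, also apply Lemma~\ref{lem:noise} with $m'=m_{j-1}$ and $\mathcal I=\{i:l_i<j\}$. For $j=0$, use $\hh(Y_A\mid U_A)\ge\hh(Z)$. Since $v_i$ is nondecreasing, we get $I_j\le\frac12\sum_if_{ij}+O(1+p)$, where
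\[
f_{ij}=\ln\big(1+2m_jv_i(m_j)\big)-\one\{j>l_i\}\Big(\ln m_j-6\ln m_{j-1}-\frac{44Dp}{v_i(m_{l_i})}\Big).
\]
By \eqref{eq:sums}, it suffices to show that $\sum_j\lambda_jf_{ij}\le1+O((1+p)\varrho)$ for each $i$.

Fix $i$ and write $l=l_i$. For $j<l$ we have $f_{ij}\le\ln(1+2H)$, so these terms contribute $O((1+p)\varrho)$. This settles the case $l=\infty$. Otherwise put $u=m_lv_i(m_l)>H$. By \eqref{eq:vmax},
\begin{equation}\label{eq:top}
\ln\big(1+2m_jv_i(m_j)\big)\le\ln m_j+\ln\ln m_j+O(1+p).
\end{equation}
For $j>l$ this gives $f_{ij}\le8\ln m_{j-1}+Hm_l/(4u)+O(1+p)$. Hence, by \eqref{eq:sums},
\[
\sum_j\lambda_jf_{ij}\le\lambda_l\ln(1+2u)+\frac H{2u}+O\big((1+p)\varrho\big).
\]

If $u\le\sqrt{m_l}$, the first term is at most $\frac12+\varrho\ln3$ and the second is at most $\frac12$.

If $u>\sqrt{m_l}$, the second term is at most $H\varrho/2$, and we bound the first by \eqref{eq:top}. For $l=0$ we have $\lambda_0(\ln m_0+\ln\ln m_0)\le1$. For $l\ge1$ we have $\lambda_l(\ln m_l+\ln\ln m_l)\le1+4\varrho$. The required bound follows in every case.
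\end{IEEEproof}

\subsection{Completion of the Proof}
Take a client-driven code with $nD\le bd$ and distortion at most $\Delta>0$. Draw the updates independently and uniformly from $[-1,1]^d$. Let $\Omega$ be the public randomness. Let $U_{k,t}$ consist of $g_k$, client $k$'s private randomness and its gains before block $t$.

Given $\Omega$, each block satisfies the assumptions of Appendix~\ref{app:conv}-A with $S_k=\sqrt{h_{k,t}}x_{k,t}$. This is where causality and the absence of feedback are used. By \eqref{eq:power}, the parameter $p$ of each block has mean at most $P$ over $\Omega$.

Fix a set $A$ of $m$ clients. Given $\Omega$, the inputs and signals of the other clients are independent of $(g_A,Y_A^n)$, where $Y_A^n=(Y_{A,t})_{t\le n}$. Together with $Y_A^n$, they yield an estimate of $\sum_{k\in A}g_k$ with mean squared error at most $d\Delta$. The entropy power inequality gives $\hh(\sum_{k\in A}g_k)\ge\frac d2\ln(4m)$. Since $2\pi e/4<5$,
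\[
\frac d2\ln\frac m{5\Delta}\le I(g_A;Y_A^n\mid\Omega)\le\sum_{t=1}^nI(U_{A,t};Y_{A,t}\mid\Omega).
\]
The second inequality holds because, given $(U_{A,t},\Omega)$, the signal $Y_{A,t}$ is independent of $g_A$ and of the earlier signals.

Average this bound over the sets of size $m_j$, multiply by $\lambda_j$, and sum over $j$. Lemma~\ref{lem:scales} gives
\[
\frac\varrho2\ln\frac{m_0}{5\Delta}+b-\ln(5\Delta)\sum_{j\ge1}\lambda_j\le b+O\big(b(1+P)\varrho\big).
\]
If $5\Delta\le m_0$, the subtracted term is at most $2\varrho$ by \eqref{eq:sums}. Cancelling $b$ and dividing by $\varrho$, we obtain
\[
\ln\frac{m_0}{5\Delta}\le O\big(b(1+P)\big).
\]
This also holds trivially if $5\Delta>m_0$. Since $m_0\ge\frac35\ln^{(b)}K$, the lower bound follows.

\end{document}
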